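# On the smallest possible fluctuations of the integrated square error of kernel density estimators with data-dependent bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $J_n$ be the integrated square error of a kernel estimator of a density $f$ on $\mathbb R^d$. The kernel is differentiable, symmetric and of order $m$, and satisfies some further conditions that hold for the normal kernel. The density has $s\ge m$ bounded, continuous and square integrable derivatives. For each $0<\beta<1/d$ we find the largest $\mu$ such that some data-dependent bandwidth of order $n^{-\beta}$ gives $J_n-c_n(f)=O_p(n^{-\mu})$ for all such $f$, with suitable constants $c_n(f)$. This exponent exceeds the one in Hall's central limit theorem exactly when $\beta>1/(d+2m)$, and it can be discontinuous in $\beta$. We also obtain, up to constants, the trade-off between the size and the fluctuations of $J_n$ for arbitrary estimators.

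*MSC:* 62G07; 62G20; 60F05

*Keywords:* Kernel estimators; Integrated square error; Bandwidth selection; Lower bounds

## 1. Introduction

Given an independent sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, a kernel $K$ and a number $a>0$, put $K_a=a^{-d}K(\cdot/a)$ and
$$f_{n,a}(x)=\frac1n\sum_{i=1}^nK_a(x-X_i),\qquad I_n(a)=\int(f_{n,a}-f)^2 .$$
For any estimator $\hat f_n$ we write $J_n=\int(\hat f_n-f)^2$. The main case is $\hat f_n=f_{n,A_n}$, where the bandwidth $A_n$ is computed from the data.

For a kernel of order $m$ and a deterministic bandwidth $h_n\asymp n^{-\beta}$, the central limit theorem of Hall (1984) (see also Bickel and Rosenblatt, 1973) shows that $I_n(h_n)-EI_n(h_n)$ is of order $n^{-\mu_0(\beta)}$, where
$$\mu_0(\beta)=\min\{\tfrac12+m\beta,\ 1-\tfrac12d\beta\}.$$
Tenreiro (2001) proved that $J_n-EI_n(h_n)$ has the same limit law when $\xi_n=A_n/h_n-1$ tends to zero fast enough, and described its order for slower $\xi_n$. The best exponent in that description is $(d+4m)/(2d+4m)$. It occurs at $\beta=1/(d+2m)$, which led him to observe that the usual bandwidths optimize the mean of $J_n$ and the order of its fluctuations together. Related expansions for data-driven bandwidths appear in Hall and Marron (1987) and Chernova et al. (2018). These results leave open whether some other selector can do better.

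We settle this question for densities with $s\ge m$ derivatives and kernels satisfying assumption (K) below. Among all selectors of order $n^{-\beta}$, $0<\beta<1/d$, and all centring constants, the best exponent valid for every such density is
$$\mu(\beta)=\frac12+\min\Big\{\gamma(\beta),\frac{s}{d+2s}\Big\},\qquad
\gamma(\beta)=\begin{cases}m\beta,&\beta<1/(d+m),\\ (d+2m+2)\beta-1,&\beta\ge1/(d+m).\end{cases}\tag{1}$$
Thus Tenreiro's exponent cannot be improved on his class of densities, which is the case $s=m$. It is improved for every $s>m$, by a bandwidth whose randomness cancels the Gaussian term in Hall's theorem.

Part of the lower bound holds for all estimators: an error $J_n=O_p(\varepsilon_n^2)$, with $n^{-s/(d+2s)}\le\varepsilon_n\to0$, forces fluctuations of order at least $n^{-1}\varepsilon_n^{-d/(2s)}$. The closest result that we know is the trade-off between integrated squared bias and integrated variance of Derumigny and Schmidt-Hieber (2023), in the white noise model. It bounds a second moment of the estimator. It does not bound the fluctuations of the loss, since a very variable estimator may stay at an almost constant distance from $f$. As in Chatterjee (2019), we use couplings to exclude concentration in probability, which is stronger than bounding a variance from below.

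Section 2 fixes the assumptions, Section 3 states the results, and Section 4 contains the proofs.

## 2. Notation and general assumptions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$, and $|\cdot|$ for the Euclidean norm. In frequency integrals, $d\omega$ is Lebesgue measure divided by $(2\pi)^d$. The characteristic function of $f$ is $\varphi$, and its empirical version is $\varphi_n$. For $b>0$, let $\chi$ be the indicator of $\{|\omega|\le1/b\}$, and let $\tilde f_{n,b}$ be the estimator with Fourier transform $\chi\varphi_n$ (cf. Davis, 1977).

An *estimator* is a measurable $L_2$-valued function of the sample, and a *selector* is a measurable positive function of the sample. Neither may depend on $f$.

For an integer $s\ge1$, let $\mathcal F_s$ be the set of densities whose partial derivatives up to order $s$ are bounded, continuous and square integrable. It is complete for the distance given by
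$$\|u\|_{(s)}=\|u\|_1+\sum_{|\alpha|\le s}\big(\|\partial^\alpha u\|_\infty+\|\partial^\alpha u\|\big).$$
Balls and meagre sets refer to this metric space. By Baire's theorem, $\mathcal F_s$ and its balls are not meagre.

*Assumptions on the kernel (K)*

The kernel $K$ is symmetric and continuously differentiable. Both $K$ and $K^\partial(u)=-dK(u)-u\cdot\nabla K(u)$ are bounded and integrable. For an even $m\ge2$ we have $\int|u|^{m+2}|K(u)|\,du<\infty$, and the Fourier transform $\kappa$ of $K$ satisfies $\kappa\le1$ and
$$1/\kappa(\omega)=1+q_1(\omega)+q_2(\omega)+o(|\omega|^{m+2}),\qquad\omega\to0,$$
where $q_1$ and $q_2$ are non-zero homogeneous polynomials of degrees $m$ and $m+2$.

The normal kernel satisfies (K) with $m=2$ in every dimension. For $d=1$, so does every compactly supported symmetric $C^1$ density with kurtosis different from 6, such as the biweight. We put $w=1-\kappa$, $\kappa_a(\omega)=\kappa(a\omega)$ and $w_a(\omega)=w(a\omega)$.

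Finally, fix $\phi\in C_c^\infty(]0,1[^d)$ such that $\psi=\partial_1^s\phi$ has $\|\psi\|=1$. Given a ball $\mathcal B$ with centre $f_0$, fix a cube $\mathcal C$ on which $f_0\ge p_0>0$. For small $b$, choose $N\asymp b^{-d}$ disjoint cubes $\mathcal C_k=x_k+b\,]0,1[^d$ in $\mathcal C$. The functions $\psi_k=b^{-d/2}\psi((\cdot-x_k)/b)$ are orthonormal and have integral zero. Their span is denoted by $V_b$, and the orthogonal projection on it by $\Pi_b$.

## 3. Order of the fluctuations of $J_n$

We begin with a finite-sample bound for arbitrary estimators.

**Lemma 1.** *There are an absolute constant $0<\eta<1/100$ and, for each ball $\mathcal B$ of $\mathcal F_s$, constants $c_0,C_0>0$ with the following property. Let $C_0n^{-1/(d+2s)}\le b\le c_0$ and $r>0$. Suppose that, for every $f\in\mathcal B\cap(f_0+V_b)$ and some numbers $c(f)$,*
$$P_f\big(\|\Pi_b(\hat f_n-f)\|>c_0b^s\big)\le2\eta,\qquad P_f\big(|J_n-c(f)|>r\big)\le\eta .$$
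*Then $r\ge c_0\,n^{-1}b^{-d/2}$.*

This gives the trade-off between the size of the error and its stability. Below, $(r_n)$ is a sequence of positive numbers and the $c_n(f)$ are arbitrary real numbers.

**Theorem 1.** *Let $s\ge1$ and $n^{-s/(d+2s)}\le\varepsilon_n\to0$. Suppose that a sequence of estimators satisfies*
$$J_n=O_p(\varepsilon_n^2)\quad\text{and}\quad J_n-c_n(f)=O_p(r_n)\tag{2}$$
*for all $f\in\mathcal F_s$, or only for all $f$ in a non-meagre subset. Then*
$$\liminf_{n\to\infty}\ n\,r_n\,\varepsilon_n^{d/(2s)}>0 .$$
*Conversely, $\tilde f_{n,b}$ with $b=\varepsilon_n^{1/s}$ satisfies (2) for all $f\in\mathcal F_s$, with $r_n=n^{-1}\varepsilon_n^{-d/(2s)}$ and suitable $c_n(f)$.*

Kernel estimators face two further obstructions, which correspond to the two branches of $\gamma$ in (1).

**Theorem 2.** *Assume (K), $s\ge m$ and $0<\beta<1/d$, and let $\hat f_n=f_{n,A_n}$ for an arbitrary selector $A_n$. Suppose that*
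$$\log(n^\beta A_n)=O_p(1)\quad\text{and}\quad J_n-c_n(f)=O_p(r_n)$$
*for all $f\in\mathcal F_s$, or only for all $f$ in a non-meagre subset. Then $\liminf_{n\to\infty} n^{\mu(\beta)}r_n>0$.*

We now define a selector that attains this bound. Let $h=n^{-\beta}$. If $\beta\le1/(d+2m)$, take $A_n=h$. Otherwise put $b=n^{-1/(d+2s)}$ and
$$v(a)=\frac{\|K\|^2}{na^d},\qquad T_n(a)=\|f_{n,a}-\tilde f_{n,b}\|^2,\qquad S_n=\int\chi w_h|\varphi_n|^2d\omega\ge0,$$
and, for $y\ge0$,
$$\Gamma(y)=\begin{cases}v(h),&\beta<1/(d+m),\\[1mm] v(h)\Big(1+\dfrac{d+m}{d}\,\dfrac{y}{v(h)}\Big)^{d/(d+m)},&\beta\ge1/(d+m).\end{cases}$$
Define $\hat a$ by $v(\hat a)=\Gamma(S_n)$. Let $A_n$ be the smallest solution in $[\hat a/2,2\hat a]$ of
$$T_n(a)=\Gamma(S_n),\tag{3}$$
and let $A_n=\hat a$ if there is none. Prescribing the distance to a pilot estimate in this way is a variant of the discrepancy principle of Morozov (1966).

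**Theorem 3.** *Assume (K), $s\ge m$ and $0<\beta<1/d$, and let $A_n$ be the selector just defined. For every $f\in\mathcal F_s$ there is a deterministic sequence $h_n=h_n(f)\asymp n^{-\beta}$ such that*
$$\xi_n=A_n/h_n-1=O_p(h_n^{d/2})\qquad\text{and}\qquad J_n-EI_n(h_n)=O_p(n^{-\mu(\beta)}).$$

The optimum is therefore attained under assumption (B) of Tenreiro (2001), and with his centring. For $\beta>1/(d+2m)$, condition (10) of his central limit theorem reads $\xi_n=o_p(h_n^{d/2})$. Since $\mu(\beta)>\mu_0(\beta)$ in this range, replacing $o_p$ by $O_p$ can make the normal limit collapse to zero. The selector (3) uses $s$ and undersmooths, so its greater stability comes with a larger error.

For $d=1$ and the normal kernel, (1) becomes
$$\mu(\beta)=\min\Big\{\frac12+2\beta,\ \frac{4s+1}{4s+2}\Big\}.$$
When $s=2$, the exponent $9/10$ is thus the best possible. When $s=3$ and $\beta=1/4$, the selector (3) gives $13/14$, whereas a deterministic bandwidth of the same order gives $7/8$. With $\beta=1/4$ the exponent tends to 1 as $s$ grows.

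In general, $\mu$ jumps at $\beta=1/(d+m)$ exactly when $s(d-m)>md$. An example is the normal kernel with $d=3$ and $s\ge7$.

## 4. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Lemma 1 will be deduced from the following result on Gaussian means.

**Proposition 1.** *There are absolute constants $0<\eta_0<1/100$ and $c>0$ with the following property. Let $H\ge50$, and let $g$ be a $C^1$ function on $[-2H,2H]$ with $1/2\le g'\le1$, applied to vectors coordinatewise. Under $P_t$ let $Y\sim N(t,I_N)$, and let $(\delta,\zeta)\in\mathbb R^N\times\mathbb R$ be a randomized statistic based on $Y$. Suppose that $r>0$ and that, for all $t\in[-2H,2H]^N$ and some numbers $c(t)$,*
$$P_t\big(|\delta-g(t)|>H\sqrt N/50\big)\le\eta_0,\qquad P_t\big(|\zeta-\delta\cdot g(t)-c(t)|>r\big)\le\eta_0.$$
*Then $r\ge c\sqrt N$.*

**Proof.** *Step 1: a coupling.* We construct two independent observations that are both informative about the same parameter. The general existence problem for such couplings is studied by Gutmann et al. (1991). Here an explicit one is available.

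Let $W$ be the sum of a standard normal variable and $\epsilon/4$, where $\epsilon$ is an independent fair sign. Then $E(\epsilon\mid W)=\tanh(W/4)$, and $W$ has the log-concave density
$$p(u)=(2\pi)^{-1/2}e^{-1/32}e^{-u^2/2}\cosh(u/4).$$
The hazard rate of $|W|$ is increasing, hence at least $2p(0)>3/4$. Therefore the odd function $\vartheta(u)=\tanh(u/4)/P(|W|\le|u|)$ satisfies
$$|\vartheta(u)|\le\frac{1-e^{-|u|/2}}{1-e^{-3|u|/4}}<1\qquad(u\neq0),$$
and $|\vartheta|$ is bounded away from 1 on bounded sets.

Now draw $W,W'$ independently from $p$, and let $V$ be the one of larger modulus. Given $(W,W')$, draw independent signs $\epsilon,\epsilon'$ with mean $\vartheta(V)$. As $\vartheta$ is odd and $p$ is even,
$$E(\epsilon\mid W=u)=\vartheta(u)P(|W'|\le|u|)=\tanh(u/4).$$
So each of $(W,\epsilon)$, $(W,\epsilon')$, $(W',\epsilon)$ and $(W',\epsilon')$ has the original joint law.

Do this independently in $N$ coordinates. For $x\in\,]-H-1,H+1[^N$, put
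$$Y=x+W,\quad Y'=x+W',\quad t=x+\epsilon/4,\quad t'=x+\epsilon'/4.$$
Compute $(\delta,\zeta)$ from $Y$ and $(\delta',\zeta')$ from $Y'$, with independent randomizations. The second hypothesis applies to all four pairs of an observation and a parameter. In the alternating sum of the four expressions, $\zeta,\zeta',c(t)$ and $c(t')$ cancel. Hence
$$P\big(|(\delta-\delta')\cdot(g(t)-g(t'))|>4r\big)\le4\eta_0.\tag{4}$$

*Step 2: $\delta$ and $\delta'$ are close on most coordinates.* Form a random set $\Lambda$ by including each index $k$ independently, with probability $\cos^2(W_k/10)$ if $|W_k|\le5\pi$ and probability 0 otherwise. Then $P(k\notin\Lambda)\le EW_k^2/100<0.02$. Form $\Lambda'$ from $W'$ in the same way, and write $|u|_\Lambda^2=\sum_{k\in\Lambda}u_k^2$.

Condition on everything except $\epsilon$ and $\epsilon'$. The variables $g(t_k)-g(t_k')$ are then independent, symmetric and bounded by $1/2$. For $k\in\Lambda\cap\Lambda'$, their variances exceed an absolute positive constant. Apply the Paley–Zygmund inequality to the square of the part of the scalar product in (4) indexed by $\Lambda\cap\Lambda'$, and use the symmetry of the remaining part. This gives an absolute $c_1\in\,]0,1[$ such that the modulus of the scalar product is at least $c_1|\delta-\delta'|_{\Lambda\cap\Lambda'}$ with conditional probability at least $c_1$. With $\rho=4r/c_1$ and $\eta_0=10^{-4}c_1/4$, we obtain
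$$P\big(|\delta-\delta'|_{\Lambda\cap\Lambda'}>\rho\big)\le10^{-4}.\tag{5}$$

*Step 3: a centre for $\delta$.* We pass from pairwise agreement to agreement with a single vector, as in direct product testing (cf. Dinur and Steurer, 2014). The pairs $(\delta,\Lambda)$ and $(\delta',\Lambda')$ are independent and identically distributed. Call a value of $(\delta,\Lambda)$ *good* if, given this value, the event in (5) has probability at most $0.01$. The event $G$ that $(\delta,\Lambda)$ is good has probability at least $0.99$.

For a fixed vector $u$ and an event $\Omega$ with $P(\Omega)\ge0.9$, we have $E(1_\Omega|u|_\Lambda^2)\ge0.88|u|^2$. Consequently
$$|u|\le2|u|_\Lambda\quad\text{at some point of }\Omega.\tag{6}$$
Take two good values $(\delta^1,\Lambda^1)$ and $(\delta^2,\Lambda^2)$. Apply (6) to the restriction of $\delta^1-\delta^2$ to $\Lambda^1\cap\Lambda^2$, with $\Omega=\{|\delta-\delta^i|_{\Lambda\cap\Lambda^i}\le\rho,\ i=1,2\}$. This gives $|\delta^1-\delta^2|_{\Lambda^1\cap\Lambda^2}\le4\rho$.

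In particular, $z_k^0=E(\delta_k\mid G,\,k\in\Lambda)$ is well defined. As $P(G,\,k\in\Lambda)\ge0.97$, Jensen's inequality yields
$$|\delta-z^0|_\Lambda^2\le16\rho^2/0.97\le(5\rho)^2\quad\text{on }G.$$

To obtain a centre that depends smoothly on $x$, we use a regularized spatial median. Put
$$\Psi(z)=(\rho^2+|\delta-z|_\Lambda^2)^{1/2},\qquad\Phi_x(z)=E\{\Psi(z)-\Psi(0)\}.$$
The function $\Psi$ is 1-Lipschitz. Its Hessian is bounded, and is at least $\rho^2\Psi^{-3}$ times the coordinate projection on $\Lambda$. Hence $\Phi_x$ is strictly convex. Using $|u|_\Lambda\ge|u|_\Lambda^2/|u|$, we get
$$\Phi_x(z^0+u)-\Phi_x(z^0)\ge E\{1_G(|u|_\Lambda-11\rho)\}-0.01|u|\ge0.96|u|-11\rho .$$
So $\Phi_x$ has a unique minimizer $F(x)$, which lies within $12\rho$ of $z^0$. On $G$ we have $|\delta-F(x)|_\Lambda\le17\rho$. The Hessian of $\Phi_x$ at $F(x)$ is therefore at least $c\rho^{-1}I_N$.

With probability at least $1-\eta_0$,
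$$|\delta-g(x)|\le H\sqrt N/50+\sqrt N/4\le H\sqrt N/40.$$
Applying (6) on the intersection of this event with $G$, we obtain
$$|F(x)-g(x)|\le34\rho+H\sqrt N/20.\tag{7}$$

*Step 4: the derivative of the centre.* The conditional law of $\delta$ given $(Y,\Lambda)$ does not depend on $x$. The density of $(Y,\Lambda)$ is continuously differentiable in $x$ as an $L_1$-valued function. Its scores $\ell_1,\dots,\ell_N$ are independent and centred. Their common variance is a finite absolute constant, because $p$ has finite Fisher information and the inclusion and exclusion probabilities are squares of Lipschitz functions.

It follows that $\nabla\Phi_x(z)$ is $C^1$ in $(x,z)$, with $\partial_{x_k}\nabla\Phi_x(z)=E\{\ell_k\nabla\Psi(z)\}$. Since $|\nabla\Psi|\le1$, Bessel's inequality gives $\sum_k|\partial_{x_k}\nabla\Phi_x(z)|^2\le C$. By the implicit function theorem, $F$ is $C^1$ and its derivative has Hilbert–Schmidt norm at most $C\rho$. Thus $\operatorname{div}F\le C\rho\sqrt N$.

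We finish as in the proof of the van Trees inequality (Gill and Levit, 1995). Give $x$ independent coordinates with density $H^{-1}\cos^2(\pi u/2H)$ on $[-H,H]$, whose Fisher information is $\pi^2/H^2$. Integration by parts and (7) give
$$\frac N2-C\rho\sqrt N\le E\operatorname{div}(g-F)(x)\le\frac{\pi\sqrt N}{H}\Big(34\rho+\frac{H\sqrt N}{20}\Big).$$
As $\pi/20<1/2$, we conclude that $\rho\ge c\sqrt N$. □

**Proof of Lemma 1.** Take $\eta=\eta_0/3$ and put
$$\nu=\lceil2\|f_0\|_\infty nb^d\rceil,\qquad\alpha=p_0b^{d/2}/\|\psi\|_\infty,\qquad\sigma=\alpha\sqrt{2/(\pi\nu)}\asymp n^{-1/2},$$
$$g(t)=\int_0^te^{-u^2/(2\nu)}du,\qquad f_t=f_0+\sigma\sum_kg(t_k)\psi_k,\qquad H=c_2\sqrt n\,b^{s+d/2}.$$
Since $|\sigma g|\le\alpha$, each $f_t$ is a density. For $t\in[-2H,2H]^N$ we have $\|f_t-f_0\|_{(s)}\le Cc_2$, so $f_t\in\mathcal B$ if $c_2$ is small. If $C_0$ is large and $c_0$ is small, then $50\le H\le\sqrt\nu/2$. Hence $1/2\le g'\le1$ on $[-2H,2H]$.

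We simulate a sample from $f_t$ using $Y\sim N(t,I_N)$. By sufficiency, $Y_k$ can be randomized into $\nu$ independent $N(t_k/\sqrt\nu,1)$ variables. Their signs $\epsilon_{kj}$ have mean $\sigma g(t_k)/\alpha$. Draw $n$ points from $f_0$. For $j\le\nu$, replace the $j$th point falling in $\mathcal C_k$ by a point drawn from the normalized restriction of $f_0+\epsilon_{kj}\alpha\psi_k$ to $\mathcal C_k$.

With an unlimited supply of signs, this would be an exact sample from $f_t$. The total variation error is thus at most the probability that some cube receives more than $\nu$ points. By Chernoff's bound this is at most $Ne^{-\nu/6}$, which is below $\eta$ for small $c_0$, because $\nu\ge cb^{-2s}$.

Compute $\hat f_n$ from the simulated sample, and set $\delta_k=\langle\hat f_n-f_0,\psi_k\rangle/\sigma$ and $\zeta=\|\hat f_n-f_0\|^2/(2\sigma^2)$. Then
$$\|\Pi_b(\hat f_n-f_t)\|=\sigma|\delta-g(t)|,\qquad\|\hat f_n-f_t\|^2=2\sigma^2\{\zeta-\delta\cdot g(t)\}+\sigma^2|g(t)|^2 .$$
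As $\sigma H\sqrt N\asymp b^s$, Proposition 1 applies for small $c_0$. It gives $r\ge c\sigma^2\sqrt N\asymp n^{-1}b^{-d/2}$. □

The theorems also require two standard moment bounds. For a real, even, bounded function $g$, put
$$U(g)=\int g\,\big(|\varphi_n-\varphi|^2-1/n\big)\,d\omega,\qquad L(g)=\int g\,(\varphi_n-\varphi)\bar\varphi\,d\omega,$$
where $g\in L_1$ in the first case and $g\in L_2$ in the second.

**Proposition 2.** *With $C$ depending only on $\|f\|_\infty$,*
$$EU(g)^2\le\frac C{n^2}\int g^2d\omega,\qquad EL(g)^2\le\frac Cn\int g^2|\varphi|^2d\omega.$$

**Proof.** Let $\check g$ be the inverse Fourier transform of $g$, and let
$$k(x,y)=\check g(x-y)-\check g*f(x)-\check g*f(y)+\langle\check g*f,f\rangle.$$
Then
$$n^2U(g)=\sum_{i\ne j}k(X_i,X_j)+\sum_i\{k(X_i,X_i)-\check g(0)\}.$$
The first sum is a degenerate U-statistic with second moment at most $2n^2\|f\|_\infty\|\check g\|^2$. The second is bounded in modulus by $3n\|\check g\|\|f\|$. Finally, $L(g)$ is the centred average of the variables $\check g*f(X_i)$. □

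**Proof of Theorem 1.** Let $\mathcal E_j$ be the set of $f\in\mathcal F_s$ such that, for each $n\ge j$, there is a real $c$ with
$$P_f(|J_n-c|>jr_n)\le\eta,\qquad P_f(J_n>j\varepsilon_n^2)\le\eta.\tag{8}$$
This set is closed. Indeed, fix $n$ and let $f_i\to f$ with $f_i\in\mathcal E_j$. The laws of the sample converge in total variation, and the losses converge at every sample. The corresponding constants $c_i$ are bounded, by tightness. Fatou's lemma along a subsequence on which they converge gives (8) for $f$.

The sets $\mathcal E_j$ cover a non-meagre set, so one of them contains a ball. Lemma 1, with $b=C\varepsilon_n^{1/s}$ and $C$ large, gives the lower bound.

For $\tilde f_{n,b}$ we have
$$J_n=\int(1-\chi)|\varphi|^2d\omega+\frac1n\int\chi\,d\omega+U(\chi).$$
The first two terms are deterministic and $O(b^{2s}+n^{-1}b^{-d})$. The last is $O_p(n^{-1}b^{-d/2})$. This proves the converse. □

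From now on (K) holds, $s\ge m$ and $h=n^{-\beta}$. We first record some estimates used in both remaining proofs.

Since $a\partial_aK_a=(K^\partial)_a$, the function $w^\partial(\omega)=\omega\cdot\nabla w(\omega)$ is the Fourier transform of $-K^\partial$. It is therefore bounded and square integrable. We have $w=q_1+q_2-q_1^2+o(|\omega|^{m+2})$, and this expansion may be differentiated because $w\in C^{m+2}$. Euler's identity then gives
$$|w|+|w^\partial|\le C\min(1,|\omega|^m),\qquad|w^\partial-mw|\le C\min(1,|\omega|^{m+2}),\tag{9}$$
$$w^\partial-mw+mw^2=2q_2+o(|\omega|^{m+2}).\tag{10}$$
In (10), the terms in $q_1^2$ cancel if $m=2$ and are negligible if $m\ge4$.

Suprema over the bandwidth will be bounded by means of
$$E\sup_{a_0\le a\le a_1}|Z(a)-Z(a_0)|\le\int_{a_0}^{a_1}E|aZ'(a)|\,\frac{da}a.\tag{11}$$
Put $M(a,f)=v(a)+\int w_a^2|\varphi|^2d\omega$. Plancherel's formula gives
$$I_n(a)=M(a,f)+U(\kappa_a^2)-2L(\kappa_aw_a),\qquad EI_n(a)=M(a,f)+O(1/n).\tag{12}$$
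Fix $D>1$. By Proposition 2, (9) and (11), uniformly for $f$ in a ball,
$$E\sup_{h/D\le a\le Dh}|I_n(a)-M(a,f)|\le C\delta_n,\qquad\delta_n=\frac1{nh^{d/2}}+\frac{h^m}{\sqrt n}.\tag{13}$$
Moreover, for orthonormal functions $e_1,\dots,e_N$,
$$E\sup_{h/D\le a\le Dh}\Big(\sum_k\langle f_{n,a}-K_a*f,e_k\rangle^2\Big)^{1/2}\le C\sqrt{N/n}.\tag{14}$$
This follows from (11), because each scalar product and its derivative in $\log a$ are centred averages with variance at most $C/n$.

**Proof of Theorem 2.** Repeat the Baire argument, with the second condition in (8) replaced by $P_f(|\log(n^\beta A_n)|>j)\le\eta$. We obtain a ball $\mathcal B$ and constants $j,D$ such that, with $r=jr_n$,
$$P_f(|J_n-c_n(f)|>r)\le\eta,\qquad P_f(A_n\notin[h/D,Dh])\le\eta\tag{15}$$
for all $f\in\mathcal B$, all large $n$ and suitable $c_n(f)$.

*Case 1: $\gamma(\beta)>s/(d+2s)$.* Then $\beta>1/(d+2s)$. Take $b=C_1n^{-1/(d+2s)}$, so that $h/b\to0$. Let $f=f_0+u\in\mathcal B$ with $u\in V_b$. By scaling, $\|u\|\le Cb^s$ and $\|\nabla u\|\le C\|u\|/b$. Hence, uniformly in $f$ and $a\le Dh$,
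$$\|K_a*u-u\|\le Ca\|\nabla u\|=o(b^s).$$
Since $\psi=\partial_1^s\phi$, integration by parts gives
$$\|\Pi_b(K_a*f_0-f_0)\|\le Cb^s\|K_a*\partial_1^sf_0-\partial_1^sf_0\|=o(b^s).$$
By (14), the expected supremum of $\|\Pi_b(f_{n,a}-K_a*f)\|$ over $[h/D,Dh]$ is at most $CC_1^{-s-d/2}b^s$, with $C$ independent of $C_1$. For large $C_1$, Markov's inequality and (15) verify the hypotheses of Lemma 1. It yields $r\ge cn^{-1/2-s/(d+2s)}$, as required.

In the remaining cases $\gamma=\gamma(\beta)\le s/(d+2s)<1/2$. Suppose that $r=o(n^{-1/2-\gamma})$ along a subsequence, to which we restrict attention. Then
$$e:=r\sqrt n+n^{-1/2}=o(n^{-\gamma})=o(h^m).\tag{16}$$
We shall reach a contradiction by following the centring constant around a closed curve of densities.

*Construction of the curve.* Let $Q_i(f)=\int q_i|\varphi|^2d\omega$ for $i=1,2$. These are finite because $m+2\le2s$, and they are the quadratic forms of two non-zero differential operators. Neither form vanishes identically on the test functions with integral zero. Otherwise, by polarization, its operator would annihilate all of them. So some such test function makes both forms non-zero.

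Let $u_1,u_2$ be copies of this function at two different scales, with disjoint supports in $\mathcal C$. As $q_1$ and $q_2$ have different degrees, the vectors $(Q_1,Q_2)(u_i)$, $i=1,2$, are linearly independent. The Jacobian determinant of
$$(t_1,t_2)\mapsto(Q_1,Q_2)(f_0+t_1u_1+t_2u_2)$$
is thus a polynomial with a non-zero coefficient of $t_1t_2$. It is non-zero at points arbitrarily close to the origin. The inverse function theorem gives a smooth closed curve $f_\tau$, $0\le\tau\le1$, in $\mathcal B\cap(f_0+\operatorname{span}(u_1,u_2))$, such that $f_\tau\ge p_0/2$ on $\mathcal C$ and
$$Q_1(f_\tau)=Q_1^*+\varrho\cos2\pi\tau,\qquad Q_2(f_\tau)=Q_2^*+\varrho\sin2\pi\tau\tag{17}$$
for some constants $Q_1^*,Q_2^*$ and $\varrho>0$.

Put $\Theta(a,\tau)=2\langle f_\tau-K_a*f_\tau,\partial_\tau f_\tau\rangle$. By dominated convergence, uniformly in $\tau$ and $a\asymp h$,
$$\Theta(a,\tau)=a^m\{\partial_\tau Q_1(f_\tau)+o(1)\}=-a^m\{2\pi\varrho\sin2\pi\tau+o(1)\}.\tag{18}$$
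By (9), the derivatives of $\Theta$ in $\log a$ and in $\tau$ are $O(h^m)$.

*An equation for the centring constants.* Let $\tau_i=i/\ell$ with $\ell=\lceil C\sqrt n\rceil$, and let $c_i=c_n(f_{\tau_i})$, so that $c_\ell=c_0$. The $\chi^2$ divergence between consecutive densities is $O(\ell^{-2})$. For large $C$, the corresponding laws of the sample are therefore within $1/10$ in total variation.

By (13)–(15), the following events hold together with positive probability under $f_{\tau_i}$:

- $A_n\in[h/D,Dh]$;
- $\|\hat f_n-f_{\tau_k}\|^2$ is within $r$ of $c_k$, for $k=i$ and $k=i+1$;
- $\|\hat f_n-f_{\tau_i}\|^2$ is within $C\delta_n$ of $M(A_n,f_{\tau_i})$;
- $|\langle\hat f_n-K_{A_n}*f_{\tau_i},u_k\rangle|\le Cn^{-1/2}$ for $k=1,2$.

Choose one such sample, and let $a_i$ be its bandwidth. Expanding the difference of the two losses, we find, uniformly in $i$,
$$c_i=M(a_i,f_{\tau_i})+O(\delta_n),\qquad\ell(c_{i+1}-c_i)=\Theta(a_i,\tau_i)+O(e).\tag{19}$$
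Here we used $r=o(\delta_n)$, which follows from (16).

*Case 2: $\beta<1/(d+m)$.* Now $v(h)=o(h^m)$, so the first relation in (19) gives $\max_i|c_i|=o(h^m)$. Summing the second relation over $1/8\le\tau_i\le3/8$, and using (16) and (18), we see that $c_i$ decreases by at least $ch^m$ on this arc. This is a contradiction.

*Case 3: $\beta\ge1/(d+m)$.* Put $\lambda=nh^{d+m}\le1$, so that $n^{-\gamma}=\lambda h^{m+2}$. For $a\asymp h$ we have
$$a\partial_aM(a,f_\tau)=-d\,v(a)\{1+o(1)\},\qquad\partial_\tau M(a,f_\tau)=O(h^{2m}),\qquad\delta_n=O(v(h)h^{d/2}).\tag{20}$$
Let $c(\tau)$ interpolate the $c_i$ linearly. By (19), $c(\tau)=M(a_i,f_\tau)+O(\delta_n)$ on $[\tau_i,\tau_{i+1}]$. So the equation
$$M(x(\tau),f_\tau)=c(\tau)$$
has a unique solution $x(\tau)$ in $[h/(2D),2Dh]$. This solution is continuous and piecewise $C^1$, it satisfies $x(0)=x(1)$, and $x(\tau)/a_i=1+O(h^{d/2})$ on $[\tau_i,\tau_{i+1}]$. As $h^{m+d/2}\le n^{-1/2}$, (19) gives
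$$c'(\tau)=\Theta(x(\tau),\tau)+O(e).\tag{21}$$
Differentiating the equation for $x$, and using (16), (18), (20) and (21), we get
$$x'=\frac{nx^{d+m+1}}{d\|K\|^2}\{2\pi\varrho\sin2\pi\tau+o(1)\}.\tag{22}$$
In particular, $xx'=O(\lambda h^2)$.

Let $\varphi_\tau$ be the characteristic function of $f_\tau$, and put $S(\tau)=\int w(x\omega)|\varphi_\tau|^2d\omega$. Then
$$S'=\frac{x'}x\int w^\partial(x\omega)|\varphi_\tau|^2d\omega+\Theta(x,\tau).$$
Combining this with (21) and the equation for $x$, we obtain
$$\{x^{-m}(S-c)\}'=\frac{x'}{x^{m+1}}\Big\{m\,v(x)+\int(w^\partial-mw+mw^2)(x\omega)\,|\varphi_\tau|^2d\omega\Big\}+O(eh^{-m}).$$
Integrate over $[0,1]$. The left side and the term containing $v(x)$ contribute zero, because the curve is closed. By (9), (10) and dominated convergence, the frequency integral equals $2x^{m+2}\{Q_2(f_\tau)+o(1)\}$, uniformly in $\tau$. Also, $eh^{-m}=o(\lambda h^2)$ and $\int_0^1xx'\,d\tau=0$. In view of (17), it follows that
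$$\int_0^1xx'\sin2\pi\tau\,d\tau=o(\lambda h^2).$$
By (22), however, the left side is at least $c\lambda h^2\int_0^1\sin^22\pi\tau\,d\tau-o(\lambda h^2)$. This contradiction completes the proof. □

**Proof of Theorem 3.** For $\beta\le1/(d+2m)$, the result follows from (12) and (13) with $h_n=h$. Let $\beta>1/(d+2m)$, so that $nh^{d+2m}\to0$ and $h/b\to0$. Fix $f$, write $M(a)=M(a,f)$, and put
$$\rho_n=b^s/\sqrt n=n^{-1}b^{-d/2}.$$

*Decomposition.* Define the deterministic quantities
$$\bar T(a)=\int(\kappa_a-\chi)^2(|\varphi|^2+1/n)\,d\omega,\qquad\bar S=\int\chi w_h(|\varphi|^2+1/n)\,d\omega,$$
$$R(a)=M(a)-\bar T(a)=\int(1-2\kappa_a)\{(1-\chi)|\varphi|^2-\chi/n\}\,d\omega.$$
We have $0\le\bar S\le Ch^m$ and $|R(a)|+|aR'(a)|\le Cb^{2s}$. Plancherel's formula and (12) give
$$T_n(a)=\bar T(a)+U((\kappa_a-\chi)^2)+2L((\kappa_a-\chi)^2),$$
$$I_n(a)-T_n(a)=R(a)-2L(\chi w_a)-2L((1-\chi)\kappa_a)+U(\chi(2\kappa_a-1)).$$
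By Proposition 2 and (11), uniformly on any interval $[h/D,Dh]$,
$$T_n(a)=\bar T(a)+O_p(v(h)h^{d/2}),\qquad L(\chi w_a)=O_p(h^m/\sqrt n),\tag{23}$$
$$I_n(a)=T_n(a)+R(a)-2L(\chi w_a)+O_p(\rho_n).\tag{24}$$
Similarly,
$$S_n-\bar S=2L(\chi w_h)+O_p((h/b)^m\rho_n)=O_p(h^m/\sqrt n).\tag{25}$$

*Location of the selector.* Define $a_*$ by $v(a_*)=\Gamma(\bar S)$. Then $a_*\asymp h$. As $0\le\Gamma'\le1$, (25) gives $\Gamma(S_n)-\Gamma(\bar S)=O_p(v(h)h^{d/2})$. Hence $\hat a/a_*\to1$ in probability.

On $[a_*/3,3a_*]$, the function $\bar T-v$ and its derivative in $\log a$ are $O(h^{2m}+b^{2s})=o(v(h))$. So, for large $n$, the equation $\bar T(h_n)=\Gamma(\bar S)$ has a unique solution $h_n$ in this interval, and
$$h_n/a_*-1=O(nh^{d+2m}+nh^db^{2s}).$$
By (23) and the continuity of $T_n$, equation (3) has a solution in $[\hat a/2,2\hat a]$ with probability tending to one. On that event, $\bar T(A_n)-\bar T(h_n)=O_p(v(h)h^{d/2})$. Since $-a\bar T'(a)\asymp v(h)$, this proves that $\xi_n=O_p(h^{d/2})$.

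It follows that $R(A_n)-R(h_n)=O_p(h^{d/2}b^{2s})=O_p(\rho_n)$. Also, $EI_n(h_n)=\Gamma(\bar S)+R(h_n)+O(1/n)$. Thus (3) and (24) give
$$J_n-EI_n(h_n)=\Gamma(S_n)-\Gamma(\bar S)-2L(\chi w_{A_n})+O_p(\rho_n).\tag{26}$$
If $\beta<1/(d+m)$, then $\Gamma$ is constant and (23) finishes the proof.

*Cancellation of the linear term.* Let $\beta\ge1/(d+m)$ and $\lambda=nh^{d+m}\le1$. From the definition of $\Gamma$,
$$\Gamma'(\bar S)=(a_*/h)^m,\qquad|\Gamma''|\le C/v(h),\qquad\log(a_*/h)=O(\lambda).$$
By (25), the second-order term in the expansion of $\Gamma(S_n)$ about $\bar S$ is $O_p(h^{d+2m})=O_p(1/n)$. Writing $\tilde L(a)=a^{-m}L(\chi w_a)$, we can therefore put (26) in the form
$$J_n-EI_n(h_n)=2(a_*^m-A_n^m)\tilde L(h)+2A_n^m\{\tilde L(h)-\tilde L(A_n)\}+O_p(\rho_n).$$

Let $\Delta=h^{d/2}+nh^{d+2m}+nh^db^{2s}$. Then $A_n/a_*-1=O_p(\Delta)$ and $\log(A_n/h)=O_p(\lambda+\Delta)$. We have $\tilde L(h)=O_p(n^{-1/2})$. For $a\asymp h$, the second bound in (9) and Proposition 2 give
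$$E|a\tilde L'(a)|\le Cn^{-1/2}h^{\min(s,m+2)-m}.$$
Using (11), we conclude that
$$J_n-EI_n(h_n)=O_p\big(n^{-1/2}\{b^s+h^m\Delta+\lambda h^{\min(s,m+2)}\}\big).$$
Finally, $h^m\Delta\le2b^s+\lambda h^{m+2}$, $\lambda h^s\le b^s$ and $\lambda h^{m+2}=n^{-\gamma(\beta)}$. The right side is therefore $O_p(n^{-\mu(\beta)})$. □
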